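# The Critical Gain for Bias Learning in Random Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network can be given a new task by changing only the constant input, or bias, of each unit. The known universality theorem for this form of learning covers finite trajectories and uses random weights of order one. Standard models instead use weights of variance $g^2/N$, and there bias learning has been observed to fail when the gain $g$ is below one. We prove that $g=1$ is the exact threshold for universality over unlimited time. For $g\ge1$, biases alone make a wide random ReLU network track any Lipschitz input-driven flow on a compact set, up to a choice of units for time and input. For $g<1$, every bias vector yields dynamics whose dimension is bounded independently of the width. We also find a critical exponent: the number of unstable Jacobian eigenvalues that biases can create is of order $(1-g)^{-1}$, up to a logarithm.

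## 1 Introduction

How much of the work of synaptic plasticity can be done by thresholds and tonic inputs? Williams et al. (2025) formalized this question as *bias learning*, in which all weights are random and frozen. They proved that bias-learned Recurrent Neural Networks (RNNs) approximate finite trajectories of dynamical systems. Their proof finds a near copy of a trained network among the hidden units and silences everything else.

That argument needs weights of order one, which corresponds to a gain of order $\sqrt N$. When weights have variance $g^2/N$, every subnetwork of fixed size is asymptotically disconnected, so there is no copy to find. Yet this is the scaling of their recurrent experiments, which revealed two phenomena outside their theory. Learned biases acted by creating large eigenvalues in the Jacobian. Moreover, a van der Pol oscillator could be learned for $g\ge1$ but not for $g<1$, while fully trained networks were insensitive to $g$ (their Figure 3). They also left open approximation beyond a finite horizon.

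It is not evident that the failure below $g=1$ is a limit on expressivity. Biases are chosen after the weights are seen, and they can select among $2^N$ subnetworks, including very atypical ones. Extra width might therefore compensate for a small gain. Conversely, no bounded gain need be enough. We settle both questions by proving that:

1. for every $g\ge1$, bias-learned RNNs track arbitrary flows for all time, with the readout also random and frozen;
2. for every $g<1$, there is a fixed flow that no bias vector tracks in wide networks;
3. the largest number of unstable modes that biases can create grows as $(1-g)^{-1+o(1)}$ when $g\uparrow1$.

### 1.1 Related works

**Machine Learning.** The closest result is Theorem 2 of Williams et al. (2025). Masking units (Malach et al., 2020) and the dynamics of bias-only training (Chaudhari & Moura, 2026) have been analysed in feedforward networks. Reservoirs can generate rich dynamics when feedback or readout weights are trained (Maass et al., 2007; Sussillo & Abbott, 2009). The classical obstruction that holds for all biases is the contraction condition $\|W\|<1$ (Jaeger, 2001), which covers only $g<1/2$.

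**Neuroscience.** The transition to chaos in random networks (Sompolinsky et al., 1988) has long been linked to computational power (Bertschinger & Natschläger, 2004), and baseline inputs can move a network between phases (Ogawa et al., 2023). These mean-field analyses concern biases that are independent of the weights. Our construction draws on low-rank networks (Mastrogiuseppe & Ostojic, 2018; Beiran et al., 2021), on low-rank terms correlated with a random bulk (Schuessler et al., 2020), and on control of a large circuit by a few switchable units (Logiaco et al., 2021). In those works the low-rank weights are designed or trained. Here they arise from selecting units in an i.i.d. matrix.

## 2 Theory results

We study the RNN
$$r_{t+1}=(1-\eta)r_t+\eta\,\phi(Wr_t+\gamma Bx_t+b),\qquad y_t=Cr_t, \tag{1}$$
with $r_t\in\mathbb R^N$, $x_t\in\mathbb R^d$ and $y_t\in\mathbb R^n$. The activation $\phi$ is the ReLU. The leak $\eta\in(0,1]$ is fixed, and $\eta=1$ gives the vanilla RNN. The scalar $\gamma>0$ sets the unit of the input. All weights are independent, with
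$$W_{ij}\sim\mathcal N(0,g^2/N),\qquad B_{ij}\sim\mathcal N(0,1),\qquad C_{ij}\sim\mathcal N(0,N^{-2}).$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. "With high probability" (w.h.p.) refers to $N\to\infty$ with everything else fixed.

### 2.1 Universality at gain one and above

**Definition 1.** A *target* is a system $\dot z=f(z,x)$ on $\mathbb R^n$, with $f$ Lipschitz and $|f(z,x)+z|\le1$. An input $x:[0,\infty)\to\mathbb R^d$ is *admissible* if it is 1-Lipschitz and $|x|\le1$.

The bound on $f+z$ makes the unit ball $\mathbb B^n$ invariant. Any Lipschitz vector field on a compact set extends to a target after rescaling $z$.

A chaotic trajectory cannot be reproduced forever by an approximate model. We therefore ask that the output obey the target's equation, up to a small error, in every time window.

**Definition 2.** A bias $b$ *$\varepsilon$-tracks* $f$ with time scale $\tau>0$ if there are $\gamma>0$ and a Lipschitz map $r_0:\mathbb B^n\to\mathbb R^N$ with the following property. For every $z_0\in\mathbb B^n$ and admissible $x$, run (1) from $r_0(z_0)$ with $x_t=x(t/\tau)$. Then some absolutely continuous curve $z$ with $z(0)=z_0$ satisfies
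$$\sup_{v\ge0}\int_v^{v+1}\Big(|\dot z(u)-f(z(u),x(u))|+|y_{\lfloor\tau u\rfloor}-z(u)|\Big)du\le\varepsilon. \tag{2}$$

By Grönwall's inequality, (2) gives time-integrated approximation of true trajectories on any finite horizon.

**Definition 3.** A gain is *universal* if, for every target in every dimension and every $\varepsilon>0$, w.h.p. some bias $\varepsilon$-tracks the target with some time scale.

**Theorem 1.** *For every target $f$ and every $\varepsilon>0$ there are $g_0<1$ and $\tau>0$ such that, for each $g\ge g_0$, w.h.p. some bias $\varepsilon$-tracks $f$ with time scale $\tau$. The map $r_0$ can be taken affine.*

**Corollary 1.** *Let $f$ be autonomous and $\varepsilon'>0$. If $\varepsilon$ is small enough, every limit point of the time-averaged output distribution in Theorem 1 is within $\varepsilon'$, in bounded-Lipschitz distance, of an invariant probability measure of $f$.*

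**Proof Intuition:** Large positive biases hold a set of units in their linear range. We choose its size so that this reservoir lies at a small distance $\kappa$ from instability, which is possible for every $\kappa$ precisely when $g\ge1$. Because the reservoir is non-normal, it amplifies certain directions by order $\kappa^{-3/2}$. From the remaining units, of which there are at least $\kappa N/2$, we select at most $\delta\kappa^{3/2}N$ whose connections are well aligned with those directions. Their random crosstalk is $O(\sqrt\delta)$. The number of candidates per selected unit diverges as $\kappa\to0$, so selection can still impose any prescribed coupling of order one.

### 2.2 A dimension bound below gain one

The Jacobians of (1) have the form $\Psi(D)=(1-\eta)I+\eta DW$, with $D$ diagonal. We write $\|\Lambda^nM\|$ for the product of the $n$ largest singular values of $M$, which is the largest factor by which $M$ expands $n$-dimensional volume. For $g<1$, set
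$$T=\Big\lceil\frac{2}{\eta(1-g)}\log\frac{64}{1-g}\Big\rceil,\qquad n_g=\Big\lceil\frac{64T}{(1-g)^2}\Big\rceil .$$

**Theorem 2.** *Let $g<1$ and let $N$ be large enough. With probability at least $1-2e^{-N}$,*
$$\|\Lambda^n(\Psi(D_T)\cdots\Psi(D_1))\|\le2^{-n} \tag{3}$$
*for all $n\ge n_g$ and all diagonal $D_1,\dots,D_T$ with entries in $[0,1]$. On this event, for every bias, input sequence and Lipschitz $r_0:\mathbb B^n\to\mathbb R^N$, the $n$-dimensional Hausdorff measure of the set of states reached at time $t$ tends to zero exponentially. The same holds for every nondecreasing 1-Lipschitz activation.*

**Corollary 2.** *A gain is universal if and only if $g\ge1$. Specifically, for $g<1$ and on the event of Theorem 2, no bias $\frac1{10}$-tracks*
$$f(z)=-z+\frac{z}{\max(|z|,1/2)},\qquad z\in\mathbb R^{n_g},$$
*with any time scale or any linear readout.*

This target is a working-memory task: it stores a direction on a sphere.

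**Proof Intuition:** For a fixed sequence of activation patterns, preserving an $n$-dimensional volume is a large deviation of cost at least of order $Nn(1-g)^2$. There are only $2^{NT}$ sequences. Both exponents are linear in $N$, so width does not help. Tracking the sphere, on the other hand, requires the output to cover a ball at all times.

### 2.3 Outliers of the Jacobian

Consider (1) without input. Let $u_N$ be the largest number of Jacobian eigenvalues outside the closed unit disc, counted with multiplicity. The maximum is over all biases and all fixed points at which no unit is at threshold.

**Theorem 3.** *For every $0<g<1$, w.h.p.*
$$\Big\lfloor\frac1{256(1-g)}\Big\rfloor\le u_N\le\frac{800}{1-g}\log\frac e{1-g}.$$

**Proof Intuition:** Silencing a fraction $s$ of the units offers at most $e^{Ns\log(e/s)}$ choices, but shrinks the bulk spectrum by order $s$. The best tradeoff is near $s=1-g$. The lower bound keeps units whose incoming and outgoing weights are positively correlated along the amplified directions.

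## 3 Discussion

Under the standard scaling of random connectivity, gain determines what biases can express over long times. Below gain one, the dimension of the dynamics is capped at every large width. At and above gain one, every flow is available. The threshold agrees with the one observed by Williams et al. (2025), although it concerns the whole class of targets. By Theorem 1, any single task at fixed accuracy is already expressible slightly below it.

Four limitations remain. First, the network runs more slowly than its units, by a factor independent of $N$. We do not obtain step-for-step simulation of discrete maps. Second, the construction is explicit but may need very large widths and biases, and we do not show that gradient descent finds it. Third, Theorem 1 uses Gaussian weights and the unbounded linear range of the ReLU. Fourth, the exponent one is established for fixed points. For arbitrary trajectories our dimension bound has exponent three.

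## A Mathematical Proofs

The symbol $\lesssim$ hides absolute constants. Limits of random quantities are in probability.

### A.1 Random network formulation

We use three standard facts about a $k\times m$ matrix $Y$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries. See Vershynin (2018) for the first two and Bolthausen (2014) for the conditioning technique in the third.

- **(G1)** $\mathbb E\|Y\|\le\sigma(\sqrt k+\sqrt m)$. A function of $Y$ that is 1-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-t^2/2\sigma^2}$.
- **(G2)** For a complex matrix $M$ independent of $Y$, with probability at least $1-2e^{-k}$ we have $\|YM\|\lesssim\sigma(\sqrt k\|M\|+\|M\|_F)$. This is Chevet's inequality combined with (G1). If $M$ has rank at most $k$, the bound is $\lesssim\sigma\sqrt k\|M\|$.
- **(G3)** Suppose $e_1,e_2,\dots$ are orthonormal, and each $e_i$ is determined by $Ye_1,\dots,Ye_{i-1}$ and by data independent of $Y$. Then the $Ye_i$ are i.i.d. $\mathcal N(0,\sigma^2I)$ and independent of those data.

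Fix $\kappa\in(0,\frac12]$ with $g^2\ge1-\kappa/2$, and put $\sigma^2=g^2/N$. The *reservoir* $L$ consists of the first $m=\lfloor(1-\kappa)N/g^2\rfloor$ units. Then $m\sigma^2\to1-\kappa$, and at least $\kappa N/2$ units lie outside $L$. Subscripts $L$ and $S$ denote submatrices.

Equation (1) is invariant under a common positive scaling of $(r,b,\gamma)$, and $\gamma$ is free. We may therefore assume that $\gamma=1$ and that the entries of $B$ and $C$ have variance $\kappa^{-1/2}/m$. Define
$$A=W_{LL},\qquad R(\omega)=(\omega-A)^{-1},\qquad R=R(1),\qquad h(\omega)=\frac{\kappa}{\omega-1+\kappa},$$
$$U=\kappa^{3/2}R^\top C_L^\top,\qquad V=\kappa^{3/2}RU,\qquad V'=\kappa^{3/2}RB_L .$$
Let $\mathcal U=[U\ \ B_L]$, $\mathcal V=[V\ \ V'\ \ C_L^\top]^\top$ and $\Omega=\{|\omega|\ge1-\kappa/4\}$. Note that $|h|\le4/3$ on $\Omega$.

**Lemma 1.** *W.h.p. $\|A^j\|\le K_\kappa(1-\kappa/3)^j$ for all $j$, where $K_\kappa$ depends only on $\kappa$. Moreover, uniformly on $\Omega$:*

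*(a) w.h.p. $\|R(\omega)\|\lesssim\kappa^{-3/2}$, $\|R(\omega)\|_F^2\lesssim m/\kappa$ and $\|R(\omega)\mathcal U\|+\|\mathcal VR(\omega)\|\lesssim\kappa^{-3/4}$;*

*(b) $U^\top U\to\kappa^{3/2}I$ and $[V\ V']^\top[V\ V']\to\kappa^{3/2}I$;*

*(c)* $\displaystyle \mathcal VR(\omega)\mathcal U\to\begin{pmatrix}\omega h^2I_n&0\\0&hI_d\\hI_n&0\end{pmatrix}.$

The proof is in §A.5.

For a set $S$ disjoint from $L$, consider the linear system with inputs $(p,x)$ and outputs $(a,y)$:
$$\begin{aligned}\ell_{t+1}&=(1-\eta)\ell_t+\eta(A\ell_t+W_{LS}w_t+B_Lx_t),& a_t&=W_{SL}\ell_t+W_{SS}w_t+B_Sx_t,\\ w_{t+1}&=(1-\eta)w_t+\eta p_t,& y_t&=C_L\ell_t+C_Sw_t.\end{aligned}\tag{4}$$
Let $\xi$ be the transform variable of the forward time shift, and put $\omega=1+(\xi-1)/\eta$. The transfer function of (4) is
$$\Phi(\omega)=\begin{pmatrix}W_{SL}\\C_L\end{pmatrix}R(\omega)\begin{pmatrix}\omega^{-1}W_{LS}&B_L\end{pmatrix}+\begin{pmatrix}\omega^{-1}W_{SS}&B_S\\\omega^{-1}C_S&0\end{pmatrix}.$$
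When $S$ is divided into $q$ equal blocks, let $J\in\mathbb R^{|S|\times q}$ have the normalized block indicators as its columns. Then $J^\top J=I$ and $\phi(Jv)=J\phi(v)$.

### A.2 Proofs from Section 2.1

The main step shows that choosing $S$ is enough to prescribe the transfer function.

**Lemma 2.** *Let $P\in\mathbb R^{n\times q}$, $Q=[Q_1\ Q_2]\in\mathbb R^{q\times(n+d)}$ and $\Delta>0$. There is $\kappa\in(0,\frac12]$ such that, whenever $g^2\ge1-\kappa/2$, w.h.p. some $S$ with $q$ equal blocks satisfies*
$$\sup_\Omega\|\Phi-\Phi_0\|\le\Delta,\qquad\Phi_0=\begin{pmatrix}h^2JQ_1PJ^\top&hJQ_2\\hPJ^\top&0\end{pmatrix}.$$

*Proof.* Here $K$ denotes constants depending only on $P$ and $Q$. Fix $\delta\in(0,1)$ and let $k=q\lfloor\delta\kappa^{3/2}m/q\rfloor$, so that $\sigma\sqrt k\le\sqrt\delta\,\kappa^{3/4}$. Condition on $(A,B_L,C_L)$ in the high-probability event given by Lemma 1.

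*Selection.* For $i\le k$, let $\mu_i\in\mathbb R^{2m}$ consist of column $i$ of $UPJ^\top$ and row $i$ of $JQ[V\ V']^\top$. By Lemma 1(b), $|\mu_i|\le K\kappa^{3/4}/\sqrt k$. Hence $|\mu_i|/\sigma\le M:=K\delta^{-1/2}$, and $M$ does not depend on $\kappa$.

By Dini's theorem, there is $H=H(M)$ such that i.i.d. standard normals $t_j$ satisfy $\mathbb E\min_{j\le H}(t_j-v)^2\le1$ for all $v\in[0,M]$. Take $\kappa$ so small that $H\delta\kappa^{3/2}\le\kappa/2$. There are then $k$ disjoint groups of $H$ units outside $L$.

Each such unit $j$ has an independent connection vector $(W_{Lj},W_{jL})\sim\mathcal N(0,\sigma^2I_{2m})$. From group $i$, select the unit whose coordinate $\sigma t_i^*$ along $\hat\mu_i=\mu_i/|\mu_i|$ is closest to $|\mu_i|$. The selected units form $S$.

Selection leaves the coordinates orthogonal to $\hat\mu_i$ Gaussian. Introduce an independent standard normal $t_i'$ and use $\sigma t_i'$ as the missing coordinate. The selected vector then equals
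$$\mu_i+Z_i+\sigma e_i\hat\mu_i,\qquad Z_i\sim\mathcal N(0,\sigma^2I_{2m}),\qquad e_i=t_i^*-|\mu_i|/\sigma-t_i'.$$
If $\mu_i=0$, take the first unit of the group and $e_i=0$. The pairs $(Z_i,e_i)$ are independent across $i$. The $e_i$ have second moments at most 2 and bounded fourth moments, so w.h.p. $\sum e_i^2\le3k$.

The two halves of $\hat\mu_i$ lie in the ranges of $U$ and $[V\ V']$. Lemma 1(b) therefore gives
$$W_{LS}=X+U(PJ^\top+E_1),\qquad W_{SL}=Y+(JQ+E_2)[V\ V']^\top, \tag{5}$$
with $\|E_1\|,\|E_2\|\le2\sqrt\delta$. Here $X$ and $Y$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries, and they are independent of each other and of $(A,B_L,C_L)$.

*Crosstalk.* Fix $\omega\in\Omega$. By (G2) and Lemma 1(a), w.h.p.
$$\|YR(\omega)\mathcal U\|+\|\mathcal VR(\omega)X\|\lesssim\sigma\sqrt k\,\kappa^{-3/4}\le\sqrt\delta .$$
Likewise $\|R(\omega)X\|\lesssim\sigma\sqrt k\,\kappa^{-3/2}+\kappa^{-1/2}\lesssim\kappa^{-3/4}$. This matrix has rank at most $k$, so a second use of (G2) gives $\|YR(\omega)X\|\lesssim\sqrt\delta$.

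W.h.p. these functions are Lipschitz in $1/\omega$, with constants independent of $N$. A finite net thus extends the bounds to all of $\Omega$. The selection did not examine $W_{SS}$, $B_S$ or $C_S$, so their norms are also $\lesssim\sqrt\delta$ w.h.p., by (G1).

*Main term.* Substitute (5) into $\Phi$. Up to an error $K\sqrt\delta$, we obtain
$$\begin{pmatrix}JQ+E_2&0\\0&I\end{pmatrix}\mathcal VR(\omega)\mathcal U\begin{pmatrix}\omega^{-1}(PJ^\top+E_1)&0\\0&I\end{pmatrix}.$$
Apply Lemma 1(c), together with $|h/\omega-h|=\kappa|1-h|/|\omega|\lesssim\kappa$. This gives $\sup_\Omega\|\Phi-\Phi_0\|\le K(\sqrt\delta+\kappa)$ w.h.p. It remains to choose $\delta$ small, then $H$, and finally $\kappa$ small. ∎

**Proof of Theorem 1.** Let $\beta>0$ be small. Constants in $O(\cdot)$ depend only on $f$. Shallow ReLU networks approximate continuous functions uniformly on compact sets (Leshno et al., 1993). So there are $P,Q,\theta$ with
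$$\big|P\phi(Q_1z+Q_2x+\theta)-z-2\beta f(z,x)\big|\le\beta^2\qquad(|z|\le2,\ |x|\le1). \tag{6}$$
By adding identically zero hidden units, we may assume that $P$ has a right inverse $P^+$.

Let $\Delta\le\frac12$ be fixed below in terms of $\beta,P,Q,\theta$. Take $\kappa$ and $S$ from Lemma 2, and set
$$g_0=\sqrt{1-\kappa/2},\qquad\nu=\eta\kappa,\qquad\tau=1/(\beta\nu).$$

*Step 1: closing the loop.* In (4), put $p_t=\phi(a_t+J\theta)$ for $t\ge0$. For $t<0$, prescribe $p_t=JP^+z_0$ and $x_t=0$, with the system in steady state. Thus $w_0=JP^+z_0$ and $\ell_0=RW_{LS}w_0$, which are linear in $z_0$.

Define three filtered sequences by
$$\zeta_{t+1}=(1-\nu)\zeta_t+\nu PJ^\top p_t,\qquad z_{t+1}=(1-\nu)z_t+\nu\zeta_t,\qquad\tilde x_{t+1}=(1-\nu)\tilde x_t+\nu x_t,$$
with $\zeta_t=z_t=z_0$ and $\tilde x_t=0$ for $t\le0$. Each filter has transfer function $h$. Hence
$$e_t=\big(a_t-J(Q_1z_t+Q_2\tilde x_t),\ y_t-\zeta_t\big)$$
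is the response of $\Phi-\Phi_0$ to $(p,x)$.

Let $\lambda=1-\nu/4$ and $\|e\|_t^2=(1-\lambda^2)\sum_{i\ge0}\lambda^{2i}|e_{t-i}|^2$. If $|\xi|\ge\lambda$ then $\omega\in\Omega$. Causality and Parseval's identity on the circle $|\xi|=\lambda$ therefore give
$$\|e\|_t\le\Delta(\|p\|_t+1). \tag{7}$$
Since $\phi$ is 1-Lipschitz and commutes with $J$,
$$|p_t-J\phi(Q_1z_t+Q_2\tilde x_t+\theta)|\le|e_t|\qquad(t\ge0). \tag{8}$$

*Step 2: tracking.* We show by induction that $|z_t|\le2$. Suppose this holds up to time $t$. Then $|p_j|\le K_1+|e_j|$ for all $j\le t$, where $K_1$ depends only on $P,Q,\theta$. By (7), $\|e\|_j\le2(K_1+1)\Delta$.

We have $1-\lambda^2\ge\nu/4$, and $\lambda^{2i}\ge\frac12$ for $i\le1/\nu$. Cauchy–Schwarz gives $\nu\sum_{0\le i\le1/\nu}|e_{j-i}|\le4\|e\|_j$. We can thus fix $\Delta$, independently of $\kappa$ and $t$, so that
$$(1+\|P\|)\,\nu\sum_{0\le i\le1/\nu}|e_{j-i}|\le\beta^2\qquad(j\le t). \tag{9}$$

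Put $\psi_j=PJ^\top p_j-z_j$ and $\bar z_j=(\zeta_j+z_j)/2$. By (6) and (8),
$$|\psi_j-2\beta f(z_j,\tilde x_j)|\le\beta^2+\|P\||e_j|\qquad(0\le j\le t). \tag{10}$$
The filter equations become
$$\bar z_{j+1}-\bar z_j=\tfrac\nu2\psi_j,\qquad\zeta_{j+1}-z_{j+1}=(1-2\nu)(\zeta_j-z_j)+\nu\psi_j .$$
By (9) and (10), $\nu\sum|\psi_j|=O(\beta)$ over any block of at most $\lfloor1/\nu\rfloor+1$ consecutive indices in $[0,t]$. Summing over blocks with geometric weights gives $|\zeta_j-z_j|=O(\beta)$ for $j\le t+1$. Also $|\bar z_{j+1}-\bar z_j|=O(\beta)$ for $j\le t$. Since $|x_{j+1}-x_j|\le\beta\nu$ for $j\ge0$, we have $|\tilde x_j-x_j|\le(1-\nu)^j+\beta$.

Let $z(\cdot)$ be the piecewise linear curve with $z(j/\tau)=\bar z_j$. Its slope on the $j$th piece is $\psi_j/(2\beta)$. On that piece, the integrand in (2) is at most
$$O\big(\beta+(1-\nu)^j\big)+\Big(1+\frac{\|P\|}{2\beta}\Big)|e_j|.$$
Each piece has length $\beta\nu$, and a unit interval meets $O(1/\beta)$ blocks. By (9), the integral over any subinterval of $[0,(t+1)/\tau]$ of length at most one is $O(\beta)$.

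Now write $\dot z=-z+(f+z)+(\dot z-f)$ and use $|f+z|\le1$. Variation of constants gives $|\bar z_{t+1}|\le1+O(\beta)$, so $|z_{t+1}|\le2$ for small $\beta$. This completes the induction. For $\beta$ small in terms of $f$ and $\varepsilon$, it also proves (2) for the closed-loop system (4).

*Step 3: the biases.* By Step 2 and the stability of (4), the sequences $p_t,w_t,\ell_t$ are bounded uniformly in $t$, $z_0$ and $x$. The vector
$$\mathbf 1-C_L^\top(C_LC_L^\top)^{-1}C_L\mathbf 1$$
lies in $\ker C_L$. Its entries are positive w.h.p., because $C_L\mathbf 1$ is bounded in probability, $C_LC_L^\top\to\kappa^{-1/2}I$, and the largest entry of $C_L$ in absolute value tends to zero.

Let $\bar r$ be a multiple of this vector so large that $\bar r+A\ell_t+W_{LS}w_t+B_Lx_t$ always has positive entries. Set
$$b_L=(I-A)\bar r,\qquad b_S=J\theta-W_{SL}\bar r,$$
and make the remaining biases negative enough that those units never activate. By substitution, $r_t=(\bar r+\ell_t,w_t,0)$ solves (1). Its output is $y_t$, since $C_L\bar r=0$. ∎

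**Proof of Corollary 1.** For small $\varepsilon$, the curve $z$ in (2) stays in the ball of radius 2. The long-time distributions of $y$ and $z$ differ by at most $\varepsilon$. For any smooth compactly supported $\psi$, averaging $\frac d{du}\psi(z(u))$ shows that each limiting distribution $\mu$ of $z$ satisfies
$$\Big|\int\nabla\psi\cdot f\,d\mu\Big|\le\varepsilon\sup|\nabla\psi|.$$
Any limit of such measures as $\varepsilon\to0$ solves the stationary continuity equation, and is invariant because $f$ is Lipschitz. Compactness gives the claim. ∎

### A.3 Proofs from Section 2.2

Bounding dimension through volume contraction goes back to Douady & Oesterlé (1980). We need a probability estimate strong enough to cover all activation patterns.

**Lemma 3.** *Let $g\le1$ and $0<\chi\le1$. Let $M$ be $N\times N$, with $N'$ rows of i.i.d. $\mathcal N(0,g^2/N)$ entries and the other rows zero, where $g\sqrt{N'/N}\le1-\chi$. Let $T=\lceil\frac2{\eta\chi}\log\frac{64}\chi\rceil$. Fix diagonal $D_1,\dots,D_T$ with entries in $[0,1]$, and put $\Psi_t=(1-\eta)I+\eta D_tM$ and $\Pi=\Psi_T\cdots\Psi_1$. If $N\ge10^5nT/\chi^2$, then*
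$$\Pr\big(\|\Lambda^n\Pi\|\ge2^{-n}\big)\le2\exp(-3Nn\chi^2/128).$$

*Proof.* Write $\operatorname{vol}X=\det(X^\top X)^{1/2}$. Let $X_0\in\mathbb R^{N\times n}$ have i.i.d. $\mathcal N(0,1/N)$ entries, independent of $M$, and let $X_t=\Psi_tX_{t-1}$. We bound the probability of
$$\mathcal E=\{\operatorname{vol}X_T\ge(\chi/64)^n\operatorname{vol}X_0\}$$
from both sides.

*Upper bound.* Orthonormalize the columns of $X_0,\dots,X_{T-1}$ in order. Whenever a column is dependent on earlier ones, insert a new orthogonal direction determined by the past. This gives an $N\times nT$ frame $E$. By (G3), the $N'$ nonzero rows of $ME$ have i.i.d. $\mathcal N(0,g^2/N)$ entries.

Let $F$ be the Euclidean norm of the $n$ largest singular values of $ME$. It is 1-Lipschitz in Frobenius norm, and by (G1),
$$\mathbb EF\le\sqrt n\big(1-\chi+\sqrt{nT/N}\big)\le\sqrt n(1-3\chi/4).$$
Thus $F\le\sqrt n(1-\chi/2)$ outside an event of probability at most $e^{-Nn\chi^2/32}$. In that case, every orthonormal $n$-frame $O$ in the range of $E$ satisfies
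$$\operatorname{vol}(\Psi_tO)\le\big(\|\Psi_tO\|_F/\sqrt n\big)^n\le(1-\eta\chi/2)^n .$$
Since $(1-\eta\chi/2)^T<\chi/64$, we conclude that $\Pr(\mathcal E)\le e^{-Nn\chi^2/32}$.

*Lower bound.* Fix $M$ with $\|\Lambda^n\Pi\|\ge2^{-n}$, and let $O$ contain the top $n$ right singular vectors of $\Pi$. The symmetric set
$$\mathcal K=\{X:\|X\|\le3/2,\ \|O^\top X\|\le\chi/16\}$$
contains $X_0$ with probability at least $\frac12$, by (G1). Translating the Gaussian density and using this symmetry gives
$$\Pr\big(X_0\in\mathcal K+\tfrac\chi8O\big)\ge\tfrac12e^{-Nn\chi^2/128}.$$
For such $X_0$ we have $\operatorname{vol}X_0\le2^n$ and
$$\operatorname{vol}X_T\ge\|\Lambda^n\Pi\|\,|\det O^\top X_0|\ge(\chi/32)^n,$$
so $\mathcal E$ occurs. Therefore $\Pr(\mathcal E)\ge\frac12e^{-Nn\chi^2/128}\Pr(\|\Lambda^n\Pi\|\ge2^{-n})$. Comparing the two bounds proves the lemma. ∎

**Proof of Theorem 2.** Apply Lemma 3 with $M=W$, $\chi=1-g$ and $n=n_g$ to all $2^{NT}$ sequences of binary diagonal matrices. The total failure probability is at most $2^{NT}\cdot2e^{-3NT/2}\le2e^{-N}$.

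Each diagonal entry of $D_t$ enters only one row of $\Psi(D_t)$, so all minors are affine in it. The left side of (3) is therefore convex in each entry separately, and its maximum occurs at a binary sequence. The bound for $n_g$ forces all later singular values to be at most $\frac12$, which gives (3) for every $n\ge n_g$.

All states, preactivations and activations are Lipschitz functions of $z_0$, so they are simultaneously differentiable almost everywhere. At such a point, consider a preactivation $a$. Every directional derivative of $\phi(a)$ is a multiple in $[0,1]$ of that of $a$. Hence $\nabla\phi(a)$ is a multiple in $[0,1]$ of $\nabla a$. The derivative of $r_t$ is thus $\Psi(D_t)\cdots\Psi(D_1)$ times that of $r_0$. By (3) and the area formula, the Hausdorff measure is at most a constant times $2^{-n\lfloor t/T\rfloor}$. ∎

**Proof of Corollary 2.** Theorem 1 covers $g\ge1$. Let $g<1$ and $n=n_g$, and suppose the stated target is $\varepsilon$-tracked with $\varepsilon=\frac1{10}$. Take $x=0$ and define
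$$\bar y_v(z_0)=\int_v^{v+1}y_{\lfloor\tau u\rfloor}\,du,$$
which is continuous in $(v,z_0)$.

Let $|z_0|=1$. While $|z|\ge\frac12$, the derivative of $|z|$ differs from $1-|z|$ by at most $|\dot z-f|$. Thus $\big||z|-1\big|\le\varepsilon/(1-e^{-1})\le2\varepsilon$ for all time. It follows that $|f(z)|\le2\varepsilon$ and $|\bar y_v-z(v)|\le4\varepsilon$.

On the unit sphere, therefore, $\bar y_0$ is within $0.4$ of the identity, and $|\bar y_v|\ge0.4$ for every $v$. By homotopy invariance of the degree, $\bar y_v(\mathbb B^n)$ contains the ball of radius $\frac13$ for every $v$.

However, $\bar y_v$ is obtained from $r_{\lfloor\tau v\rfloor}$ by averaging the output over at most $\tau+1$ further updates. It is a Lipschitz function of that state, with constant independent of $v$. By Theorem 2, the volume of $\bar y_v(\mathbb B^n)$ tends to zero, a contradiction. ∎

### A.4 Proof from Section 2.3

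**Proof of Theorem 3.** Every binary $D$ occurs at a fixed point: choose a vector $a$ with the corresponding signs and put $b=a-W\phi(a)$. So $u_N$ is a maximum over all binary $D$.

*Upper bound.* Let $\chi=1-g$ and $n=\lceil800\chi^{-1}\log(e/\chi)\rceil$. If $D$ has $sN$ zeros, then $g\sqrt{1-s}\le1-(\chi+s)/3$.

If $\Psi(D)$ has $n$ eigenvalues outside the unit disc, then $\|\Lambda^n\Psi(D)^j\|\ge1$ for all $j$. Lemma 3, applied to $M=DW$ with parameter $(\chi+s)/3$, bounds the probability of this by $2e^{-Nn(\chi+s)^2/384}$. The number of such $D$ is at most
$$e^{Ns\log(e/s)}\le e^{N(\chi+s)\log(e/\chi)}.$$
Summing over $s$ gives $\Pr(u_N\ge n)\le2(N+1)e^{-N\chi}$.

*Lower bound.* We use the determinant method for outliers, as in Tao (2013). Assume $n=\lfloor1/(256(1-g))\rfloor\ge1$ and put $\kappa=2(1-g^2)<1/(64n)$. Use §A.1 with an auxiliary Gaussian $C_L$ having $n$ rows. Let $\hat U=U(U^\top U)^{-1/2}$ and $\hat V=V(V^\top V)^{-1/2}$. By Lemma 1,
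$$\hat V^\top R(\omega)\hat U\to\kappa^{-3/2}\omega h^2I .$$

For $j\notin L$, the vectors $\alpha_j=(W_{jL}\hat V)^\top/\sigma$ and $\alpha_j'=\hat U^\top W_{Lj}/\sigma$ are independent standard normals in $\mathbb R^n$. Activate $L$ together with
$$S=\{j\notin L:\alpha_j\cdot\alpha_j'>0\}.$$
Then $\sigma^2|S|\to\kappa/4$. Condition on $S$, which is independent of $(A,C_L)$. The selected pairs are i.i.d. and centred. By rotation invariance, $\mathbb E[\alpha_j'\alpha_j^\top\mid j\in S]=\vartheta I$, where
$$\vartheta=\frac{\mathbb E|\alpha_j\cdot\alpha_j'|}n\ge\frac2{\pi\sqrt n}>4\sqrt\kappa .$$

Let $W^+$ be the principal submatrix of $W$ on $L\cup S$. Form $W^\circ$ from it by replacing the coordinates $\alpha_j,\alpha_j'$ with fresh standard normals. Then $W^\circ$ has i.i.d. Gaussian entries. Write $X=W^\circ_{LS}$ and $Y=W^\circ_{SL}$. Let $\alpha,\alpha'$ have the selected vectors as rows. They are independent of $(W^\circ,C_L)$. Padding with zeros, we have
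$$W^+=W^\circ+FG^\top,\qquad F=[\sigma\alpha-Y\hat V\ \ \ \hat U],\qquad G=[\hat V\ \ \ \sigma\alpha'-X^\top\hat U].$$

For fixed $j$, expand $G^\top(W^\circ)^jF$ in blocks. There are three kinds of terms.

- A term containing exactly one of $\alpha,\alpha'$ is of order $\sigma$ in probability, by independence and centring.
- A term containing neither has entries $u^\top M_1\cdots M_lv$. Here $u,v$ are columns of $\hat U$ or $\hat V$, and each factor is one of $A,X,Y,W_{SS}$, untransposed. Suppose some factor is not $A$, and evaluate from the right. By (G3), the leftmost such factor returns a bounded combination of at most $l$ vectors, each $\mathcal N(0,\sigma^2I)$ and independent of $(A,C_L)$. Its product with $u^\top A^i$ tends to zero. Only $\hat V^\top A^j\hat U$ survives.
- The term containing both has conditional mean $\vartheta\sigma^2\operatorname{Tr}[((W^\circ)^j)_{SS}]\,I$ and, w.h.p., conditional variance $O(\sigma^4|S|)$. For $j=0$ it tends to $\vartheta\kappa I/4$. For $j\ge1$, each diagonal entry of $(W^\circ)^j$ tends to zero by the same use of (G3). These entries are identically distributed and w.h.p. bounded by $3^j$, so the term tends to zero.

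Since $\sigma^2(m+|S|)\to1-3\kappa/4$, the power bound of Lemma 1 applies to $W^\circ$ with $3\kappa/4$ in place of $\kappa$. Its Neumann series can therefore be truncated uniformly on $|\omega|\ge1$. Uniformly there,
$$\frac{\det(\omega-W^+)}{\det(\omega-W^\circ)}=\det\big(I-G^\top(\omega-W^\circ)^{-1}F\big)\to\det\begin{pmatrix}I&-\kappa^{-3/2}\omega h^2I\\-\frac{\vartheta\kappa}{4\omega}I&I\end{pmatrix}=\Big(1-\frac{\vartheta h^2}{4\sqrt\kappa}\Big)^n .$$
The limit has a zero of order $n$ at
$$\omega_*=1-\kappa+\kappa\Big(\frac{\vartheta}{4\sqrt\kappa}\Big)^{1/2}>1 .$$
By Rouché's theorem, w.h.p. $W^+$ has at least $n$ eigenvalues $\omega$ with real part above 1. Each gives a Jacobian eigenvalue $1-\eta+\eta\omega$ outside the unit disc. ∎

### A.5 Supplementary lemma

The amplification described by Lemma 1 is closely related to the covariance spectrum computed by Hu & Sompolinsky (2022).

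**Proof of Lemma 1.** We use the following case of Theorem 2.10 of Bandeira et al. (2023). Let $H_1,H_2$ be independent, centred, self-adjoint Gaussian $m\times m$ matrices with $\|\mathbb EH_i^2-I\|\to0$, whose entry covariance matrices have norm $O(1/m)$. Then the norm and normalized trace of every polynomial in $H_1,H_2$ converge almost surely to those of the same polynomial in a free semicircular pair.

Let $G=A/(\sigma\sqrt m)$, and apply this to $(G+G^\top)/\sqrt2$ and $(G-G^\top)/(i\sqrt2)$. It follows that $G$ converges in the same sense to a circular element $c$. Two facts about $c$ are needed:

- $\|c^j\|^2=(j+1)^{j+1}/j^j\le e(j+1)$; see Haagerup & Thorbjørnsen (2005, Corollary 3).
- The trace of a word in $c,c^*$ counts the noncrossing pairings that match each $c$ with a $c^*$ (Nica & Speicher, 2006).

Put $\rho=\sqrt{1-\kappa}\le1-\kappa/2$. For a large fixed $j_0$, w.h.p. $\|A^{j_0}\|\le(1-\kappa/3)^{j_0}$. Submultiplicativity gives the power bound. All Neumann series may thus be truncated uniformly on $\Omega$, and limits may be taken term by term. Since $\rho/|\omega|\le1-\kappa/4$,
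$$\|R(\omega)\|\lesssim\sum_{j\ge0}\sqrt{j+1}\,(1-\kappa/4)^j\lesssim\kappa^{-3/2}.$$

In a word $c^{j_1}c^{*j_2}c^{j_3}c^{*j_4}$, every pair joins two cyclically adjacent blocks. Any four nonnegative numbers of pairs between adjacent blocks determine exactly one choice of exponents and one noncrossing pairing. Hence, for $|s_i|,|t_j|<1$,
$$\operatorname{tr}\big[(1-s_1c)^{-1}(1-t_1c^*)^{-1}(1-s_2c)^{-1}(1-t_2c^*)^{-1}\big]=\prod_{i,j\le2}\frac1{1-s_it_j}.$$
The limit of $R(\omega)$ is $\omega^{-1}(1-\rho c/\omega)^{-1}$. With $\operatorname{tr}$ denoting the normalized trace, we obtain
$$\operatorname{tr}R(\omega)R(\omega)^*\to\frac1{|\omega|^2-\rho^2}\le\frac2\kappa,\qquad\operatorname{tr}R(\omega)R^\top\to\frac h\kappa,\qquad\operatorname{tr}RR^\top R(\omega)R^\top\to\frac{\omega h^2}{\kappa^4}.$$

Finally, let $Z=[C_L^\top\ \ B_L]$, which is independent of $A$. If $M$ is a function of $A$ with bounded norm, a variance computation gives
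$$Z^\top MZ-\kappa^{-1/2}(\operatorname{tr}M)I\to0 .$$
Substituting the definitions of $U,V,V'$ and using $h(1)=1$ proves (b) and (c). The same formula gives $\|C_LR(\omega)\|^2+\|R(\omega)B_L\|^2\lesssim\kappa^{-3/2}$. Together with (b) and the resolvent bounds above, this proves (a). ∎
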